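# Relaxing the ℓ₀ Fusion Penalty for Many Clusters: A Staircase Threshold and the Cost of One Extra Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with missing entries can be clustered by minimizing an $\ell_0$ fusion penalty, but in practice this problem has to be relaxed. We determine what relaxation costs when $N$ points in $\mathbb R^P$ form $K$ clusters and $d$ random features of each point are observed. Under the assumptions of Poddar and Jacob, which allow worst-case bounded noise, a single semidefinite program recovers the clusters from about $K^{1/R}+\log N$ entries per point once $N$ is about $P^R$. This holds for every fixed $R$, whereas low-rank completion needs $K$ entries. For binary data and $d\ll\sqrt P$, we prove that the threshold of this program is
$$N^*=K^2\,(P/d^2)^{\lceil \log K/\log d\rceil},$$
up to logarithmic factors and away from the jumps of the exponent. Statistical query and low-degree lower bounds indicate that no efficient relaxation is tight below $N^*$. Finally, we show that more data can make clustering harder. Revealing one additional correct entry per point can turn a polynomial-time problem into one that defeats these classes of algorithms at any prescribed polynomial sample size.

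## 1 Introduction

Clustering divides a dataset into groups of similar points. Fusion methods attach a centre estimate to every point and penalize differences between the estimates, so the number of groups need not be known [2]. Poddar and Jacob [1] adapted this idea to missing entries. They count the unequal pairs of estimates, and require each estimate to fit the observed entries of its point. Their analysis concerns this combinatorial problem, while their algorithm applies reweighted least squares to a surrogate and has no recovery guarantee. It is therefore unclear how much of the power of the $\ell_0$ penalty survives in a problem that can be solved.

The question is hardest when there are many clusters and few observed entries. If $d\ll\sqrt P$, a typical pair of points has no feature observed in common, so partial distances are unavailable. If $d<K$, low-rank completion [3] does not apply. The method of [4] goes below both barriers, but uses superpolynomially many points. Ongie et al. [5] showed that order-$R$ tensorization makes a generic noiseless union of subspaces identifiable from $O(K^{1/R})$ entries per point, at fixed subspace dimension. Their result assumes repeated copies of every sampling pattern. Even [6] found a low-degree barrier to recovery at $N\approx K^2P/d^2$ for mixtures with missing data. Moment methods [7] need very few entries per point, but rely on unbiased sampling. Data-consistency constraints like those of [1] have no such weakness, since further observations can only help them.

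The aim of this paper is to locate the limits of relaxation for any number of clusters. We prove four results.

1. A semidefinite relaxation recovers noisy clusters from about $K^{1/R}$ entries per point, even if an adversary reveals further entries (Theorem 3.1). The program does not depend on $R$ or $K$.
2. The number of points in this guarantee is optimal for the program, on every balanced binary dataset (Theorem 3.2).
3. Any relaxation that is tight with fewer points would solve a testing problem that is hard for statistical queries and low-degree tests (Theorem 3.4).
4. For these classes of algorithms, clustering itself requires $K^{\Omega(1)}$ entries per point once an adversary may reveal one extra entry of each point (Theorem 3.5).

Our program is the standard relaxation of correlation clustering [8] with hard constraints. Related programs recover planted colourings when edges are independent [9], [10], and adversaries who only add information were studied in [9], [11]. In our problem the edges are strongly dependent. The new ingredient is a certificate formed as an entrywise product of overlap matrices.

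Theorem 3.4 combines quiet planting [12] with limited independence [13], in the manner of lower bounds for random constraint satisfaction [14], [15]. Theorem 3.5 needs a different construction, because it may not introduce any wrong entry or outlier. Helpful adversaries are known to shift the statistical threshold of community detection [16]. Statistical query lower bounds are also known for adversaries that *remove* data, by work of Diakonikolas, Kane and Pittas described in [17]. We know of no earlier result in which revealing entries causes a computational gap of the size found here.

## 2 Clustering using the ℓ₀ fusion penalty

### 2.1 Background

The points $x_1,\dots,x_N\in\mathbb R^P$ are divided into clusters $C_1,\dots,C_K$ of sizes $M_1,\dots,M_K$. We write $M=\min_kM_k$. Point $i$ is observed on a set $\Omega_i$ of features. The problem proposed in [1] is
$$\min_{\{u_i\}}\ \sum_{i,j}\mathbf 1\{u_i\ne u_j\}\quad\text{s.t.}\quad |x_i(p)-u_i(p)|\le\epsilon/2\ \text{ for all } i \text{ and } p\in\Omega_i. \tag{1}$$

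We say that $i$ and $j$ *conflict* if $|x_i(p)-x_j(p)|>\epsilon$ for some $p\in\Omega_i\cap\Omega_j$. Intervals that meet in pairs have a common point, so a group can share an estimate exactly when it contains no conflict. Hence (1) minimizes $N^2-\sum_G|G|^2$ over partitions into conflict-free groups $G$.

### 2.2 Central Assumptions

The first three assumptions are those of [1].

- **A.1 (Cluster separation).** Points in different clusters satisfy $\|x_i-x_j\|_2\ge\delta$.
- **A.2 (Cluster size).** Points in the same cluster satisfy $\|x_i-x_j\|_\infty\le\epsilon$.
- **A.3 (Feature concentration).** Points in different clusters satisfy $P\|x_i-x_j\|_\infty^2\le\mu_0\|x_i-x_j\|_2^2$.
- **A.4 (Sampling).** $\Omega_i\supseteq S_i$, where the $S_i$ are independent uniformly random sets of $d$ features.

Sampling is *random* if $\Omega_i=S_i$. It is *semi-random* if the extra entries may depend arbitrarily on the data and on the $S_i$. The algorithm is not told which entries are extra. In [1], entries are observed independently with probability $p_0$. If $p_0P\ge2d$, that model satisfies A.4 except with probability $Ne^{-d/4}$.

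**Lemma 2.1.** *Let $\kappa=\epsilon\sqrt P/\delta<1$. Points in different clusters differ by more than $\epsilon$ on at least $\Delta=\lceil(1-\kappa^2)P/\mu_0\rceil$ features.*

The proof is in Appendix A. Table 1 collects the main symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $N,\ P,\ K$ | Numbers of points, features and clusters |
| $M$ | Size of the smallest cluster |
| $d$ | Number of random observations per point |
| $\Delta$ | Number of separating features, from Lemma 2.1 |
| $R$ | A fixed positive integer, used only in the analysis |
| $W^*$ | Matrix with entry $1$ for pairs in the same cluster and $0$ otherwise |

### 2.3 Noiseless Clusters with Missing Entries

Our negative results hold for very simple data. We call the data *binary* if $\epsilon=0$ and every point of $C_k$ equals a centre $c_k\in\{\pm1\}^P$, where any two centres differ in at least $P/3$ features. Then $\kappa=0$ and we may take $\mu_0=3$. The data are *balanced* if $M_k\le2M$ for all $k$.

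Statements about binary data are made in the regime
$$P\to\infty,\qquad K\le N\le P^{O(1)},\qquad \log^2P\le d\le P^{1/2-\Omega(1)}. \tag{2}$$
"With high probability" means with probability $1-o(1)$, and "negligible" means $P^{-\omega(1)}$. Constants $c,C$ may depend on $R$ and on the exponents in (2).

The following lemma is our benchmark for the unrelaxed problem.

**Lemma 2.2.** *For balanced binary data with $M\ge(P/d)\log^2P$ and semi-random sampling, the true partition is the unique solution of (1) with high probability.*

The proof is in Appendix A. We do not use the probability bound of [1], whose derivation treats the conflicts of different pairs as independent.

## 3 Relaxation of the ℓ₀ penalty

### 3.1 Semidefinite formulation

The preferred surrogate in [1] is $\sum_{i,j}(1-W_{ij})$ with $W_{ij}=\exp(-\|u_i-u_j\|_2^2/2\sigma^2)$. This matrix is nonnegative and positive semidefinite, and has unit diagonal. As $\sigma\to0$ it vanishes on conflicting pairs. We optimize directly over all matrices with these properties:
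$$\min_W\ \sum_{i,j}(1-W_{ij})\quad\text{s.t.}\quad W\succeq0,\quad W_{ij}\ge0,\quad W_{ii}=1,\quad W_{ij}=0\ \text{ if $i,j$ conflict}. \tag{3}$$
Every conflict-free partition gives a feasible matrix of the same cost, so (3) is a relaxation of (1).

### 3.2 Noisy Clusters with Missing Entries

For an integer $R\ge1$, we define the following quantities.

- The number of useful observations in each of $R$ parts of a point's sample is $n=\lfloor d\Delta/(4RP)\rfloor$.
- The sparsity of useful overlaps is $\nu=\max\{1,\Delta/n^2\}$.
- With $C_R$ depending only on $R$, the bound on the failure probability is
$$\eta_R=C_R\left[\frac1N+\frac{N}{Mn^R}+\frac{\sqrt{N\nu^R}\,\log^{R+1}N}{M}\right].$$

**Theorem 3.1.** *Assume A.1–A.4, $\kappa<1$ and $n\ge12\log N$. With probability at least $1-\eta_R$, for every choice of the extra entries, $W^*$ is the unique solution of (3). Moreover, the cost of any feasible $W$ exceeds the optimum by at least $\frac13\sum_{i,j}|W_{ij}-W^*_{ij}|$.*

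The proof is in Appendix C. By the last claim, rounding an approximate solution gives exact recovery in polynomial time. For balanced clusters, fixed $\mu_0$ and $\kappa$, and $d\le\sqrt P$, the conditions become
$$d\gg K^{1/R}+\log N,\qquad N\gg K^2(P/d^2)^R\log^{2R+2}N. \tag{4}$$

The proof needs a matrix of small norm that equals $1$ on every non-conflicting pair from different clusters. A centred count of commonly observed separating features has this property. Its norm, however, contains a term $N/n$, which forces $d\gg K$. The entrywise product of $R$ independent such matrices still equals $1$ on the required pairs, and the term falls to $N/n^R$. The price is a larger variance, which more points can absorb.

The next result shows that this price must be paid.

**Theorem 3.2.** *Consider any balanced binary data with random sampling. Suppose that $K\ge\log^2P$, $d^{R-1}=o(K)$ and $N\log^2P=o\big(K^2(P/d^2)^R\big)$. With high probability, $W^*$ is not a solution of (3).*

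The proof is in Appendix D.

### 3.3 Comparison of relaxations

To study relaxations other than (3), we use two standard restricted models of computation [18], [19]. Let $Q_0$ be a law for one sample. Let $(Q_\xi)$ be a family of laws indexed by a random secret $\xi$, with densities $L_\xi$ relative to $Q_0$. For independent secrets $\xi,\xi'$, put
$$\chi=\mathbb E_{Q_0}\big[(L_\xi-1)(L_{\xi'}-1)\big].$$
We call the family *$(N_0,q)$-hidden* if $(\mathbb E|\chi|^q)^{1/q}\le1/N_0$.

A *statistical query at sample size $s$* specifies a $[0,1]$-valued function of one sample. If its mean is $m$, the answer may be any number within $\max\{1/s,\sqrt{m(1-m)/s}\}$ of $m$. The following consequences are standard, and are proved in Appendix E.

**Lemma 3.3.** *Let $(Q_\xi)$ be $(N_0,q)$-hidden.*

*(a) Let $f$ be a function of $N$ independent samples that is a sum of terms, each involving at most $q$ samples. Then*
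$$|\mathbb E_\xi\mathbb E_{Q_\xi}f-\mathbb E_{Q_0}f|^2\le(e^{N/N_0}-1)\operatorname{Var}_{Q_0}f.$$

*(b) Suppose an algorithm makes $T$ statistical queries to $Q_\xi$ at sample size $N_0/8$. With probability at least $1-2^{1-q}T$, their means under $Q_0$ are valid answers to all of them.*

By a *relaxation* we mean any algorithm that always returns a lower bound on the optimum of (1). It is *tight* on an instance if it returns the cost of the true partition.

**Theorem 3.4.** *Fix any binary centres, and suppose that $d^{R-1}=o(K)$ and $N\ge K\log^2P$. Let $Q_0$ be the law of a uniform cluster label together with an independent uniform set of $d$ features. There is a family $(Q_\xi)$ with the following properties.*

*(a) It is $(N_0,q)$-hidden with $N_0=cK^2\big(P/(qd^2)\big)^R$, for all $2\le q\le cP/d^2$.*

*(b) With high probability over $\xi$ and $N$ samples from $Q_\xi$, the true partition is not optimal for (1).*

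The proof is in Appendix G. By (b), no relaxation is tight under $Q_\xi$. A relaxation that is tight under random sampling therefore distinguishes $Q_0$ from $Q_\xi$. By (a), this task is hard in both restricted models at essentially the sample sizes where (3) fails. This remains so when the true labels and centres are given.

### 3.4 Comparison of penalties

A surrogate penalty need not give a lower bound on (1), so Theorem 3.4 does not cover it. All penalties, however, share a monotonicity property. Suppose the data matrix uniquely minimizes a function $\Psi(u_1,\dots,u_N)$ among the matrices that agree with the observed entries. Then it still does so when more entries are revealed. Any guarantee for an efficiently minimizable penalty thus extends to semi-random sampling. The next theorem limits such guarantees.

**Theorem 3.5.** *Let $K=2J$ and $d\le P^{0.3}$. Let the centres be $\pm c_1,\dots,\pm c_J$, where $\xi=(c_1,\dots,c_J)$ consists of independent uniform sign vectors. Suppose that either*

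*(i) $D=2d$ and $K\ge d^{2R-1}\log^{4R+5}P$, or*

*(ii) $D=d+1$ and $K\ge d^{2R+3}\log^{4R+5}P$.*

*Let $Q_0$ be the law of $D$ uniformly random features carrying independent fair signs. There is a family $(Q_\xi)$ with the following properties.*

*(a) It is $(N_0,q)$-hidden with $N_0=c\big(P/(qd^2)\big)^{R+1}$, for all $2\le q\le cP/d^2$.*

*(b) With high probability over $\xi$, a sample from $Q_\xi$ arises as follows. A centre is drawn, each with probability $(1+o(1))/K$. A uniformly random set of $d$ of its entries is revealed. An adversary then reveals $D-d$ further entries of the same centre.*

The proof is in Appendix I. The adversary chooses the extra entries so that any $2R+1$ observations of a point look like pure noise.

When $N\ge2K(P/d)\log^2P$, these data are balanced and binary with high probability, and Lemma 2.2 shows that (1) clusters them exactly. Under $Q_0$, a partition into $K$ conflict-free groups exists with probability at most $2^{KP}(K2^{-D})^N=o(1)$. Exact clustering would therefore distinguish the two laws.

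For statistical queries the conclusion is more direct. Take $q$ to be a small power of $P$. By Lemma 3.3, an algorithm making $2^{q/2}$ queries at sample size $N_0/8$ can be given answers that do not depend on $\xi$. Any sign vector it outputs then has inner product $o(P)$ with every centre, with high probability.

## 4 Results

### 4.1 Study of the threshold

Theorems 3.1, 3.2 and 3.4 combine as follows.

**Corollary 4.1.** *Consider balanced binary data with random sampling. Let $K=P^{\gamma+o(1)}$, $d=P^{\beta+o(1)}$ and $N=P^{\alpha+o(1)}$, where $0<\beta<1/2$, $0<\gamma<\alpha$, and $\gamma/\beta$ is not an integer. Put*
$$\alpha^*=2\gamma+(1-2\beta)\lceil\gamma/\beta\rceil.$$
*With high probability, (3) recovers the clusters if $\alpha>\alpha^*$ and fails if $\alpha<\alpha^*$. In the second case, the family of Theorem 3.4 is $(NP^{c},P^{c})$-hidden for some $c>0$.*

*Proof.* Take $R=\lceil\gamma/\beta\rceil$. Then $d^{R-1}/K$ and $K/d^R$ are both polynomially small, and the three theorems apply. ∎

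For example, let $K=P^{0.5}$ and $d=P^{0.3}$, so that neither partial distances nor low-rank completion apply. Problem (1) succeeds with $P^{1.2+o(1)}$ points, and the threshold of its relaxation is $P^{1.8+o(1)}$. The first step of the staircase, $R=1$, coincides with the barrier found in [6].

### 4.2 Study of the number of observed entries

Fix $N=P^\alpha$ with $R<\alpha<R+1$. Let $K=P^\gamma$, with $\gamma>0$ small in terms of $\alpha$. Table 2 lists the resulting requirements, ignoring logarithmic factors in the powers of $K$.

**Table 2: Entries per point for balanced binary data**

| Method | Sufficient | Necessary |
|---|---|---|
| Problem (1), with unlimited time | $\log^2P$ | not studied here |
| Program (3) | $K^{1/R}$ | $K^{1/R}$, unconditionally |
| Efficient relaxations | $K^{1/R}$ | $K^{1/R}$, in the sense of Theorem 3.4 |
| Efficient methods for semi-random sampling | $K^{1/R}$ | $K^{1/(2R-1)}$, in the sense of Theorem 3.5 |

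For $R=1$ the last row is tight. In that range, the $K$ entries required by low-rank completion are also required of the restricted algorithms under semi-random sampling.

### 4.3 Effect of one extra entry

Take $K\approx\sqrt P$ and $d=\lceil\log^2P\rceil$, with the centres of Theorem 3.5. Under random sampling, the fourth moment tensor of the data can be estimated entry by entry. The vectors $c_1,\dots,c_J$ are well conditioned, so tensor decomposition [7] recovers them. Its time and sample size are bounded by a fixed power of $P$, and it can be run with statistical queries.

For these parameters, Theorem 3.5(ii) applies with every fixed $R$. So for any prescribed polynomial sample size, one extra correct entry per point forces statistical query algorithms to make $\exp(P^{\Omega(1)})$ queries.

## 5 Discussion

A convex program can exploit overlaps of every order between sampling patterns, although it is stated only in terms of pairs of points. This is why more points can compensate for fewer entries. The guarantee places no low-rank or distributional assumption on the noise.

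Theorems 3.1 and 3.2 are unconditional statements about (3). Theorems 3.4 and 3.5 prove hardness only for statistical queries and low-degree tests. For general algorithms they are evidence rather than proof, and such evidence is known to fail for some specially structured problems [20]. For $R\ge2$, we have not determined where the semi-random threshold lies between $K^{1/(2R-1)}$ and $K^{1/R}$. We have also not treated outliers or the case $\kappa\ge1$.

## 6 Conclusion

We have found the threshold of the semidefinite relaxation of $\ell_0$ fusion clustering with many clusters, and given matching evidence that other relaxations do no better. With polynomially many points, the relaxation needs only an arbitrarily small power of $K$ entries per point. In the restricted models studied here, some power of $K$ is unavoidable for any method that is never harmed by additional data.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

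*Proof of Lemma 2.1.* Let $y=x_i-x_j$ have $s$ entries of magnitude above $\epsilon$. By A.1 and A.3,
$$\|y\|_2^2\le s\|y\|_\infty^2+P\epsilon^2\le(s\mu_0/P+\kappa^2)\|y\|_2^2.$$
Hence $s\ge(1-\kappa^2)P/\mu_0$. ∎

*Proof of Lemma 2.2.* The set $S_i$ avoids a given set of at least $P/6$ features with probability at most $(5/6)^d$, which is negligible. We claim that with high probability the following hold for all $k$, all feature sets $\Gamma$ with $s=|\Gamma|$, and all $u\in\{\pm1\}^P$.

1. If $s\le P/6$, at most $s$ points $i\notin C_k$ agree with $c_k$ on $S_i\setminus\Gamma$.
2. The number of $i\in C_k$ with $S_i\cap\Gamma\ne\emptyset$ is at least $5s$ if $sd/P\le10$, and at least $0.9M_k$ otherwise.
3. At most $M/10$ points at Hamming distance at least $P/6$ from $u$ agree with $u$ on $S_i$.

Claim 1 fails with probability at most $\sum_{s\ge0}KP^s(N(5/6)^d)^{s+1}=o(1)$. Claim 3 fails with probability at most $2^P(N(5/6)^d)^{M/10}=o(1)$.

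For claim 2, let $s\ge1$. Each point misses $\Gamma$ with probability at most $e^{-sd/P}$. If $sd/P\le10$, the count has mean at least $cs\log^2P$, and we apply the Chernoff bound. Otherwise the failure probability is at most $2^{M_k}e^{-0.1M_ksd/P}$. In both cases it is at most $e^{-cs\log^2P}$, which permits a union bound over $k$ and $\Gamma$.

Now take any conflict-free partition. Writing $a_k=|G\cap C_k|$ for each group $G$, we have
$$\sum_kM_k^2-\sum_G|G|^2=\sum_G\sum_ka_k(M_k-|G|).$$
A group inside one cluster contributes a nonnegative amount, which is zero only if the group is the whole cluster. It remains to show that a mixed group $G$ contributes a positive amount.

The points of $G$ agree with a common $u$, and at most one centre is at distance less than $P/6$ from $u$. By claim 3, there is a $k$ with $1\le b:=|G|-a_k\le M/10$. Let $\Gamma$ consist of the features on which some $i\in G\setminus C_k$ disagrees with $c_k$ within $S_i$. No point of $G\cap C_k$ observes a feature of $\Gamma$. By claim 1, either $|\Gamma|\ge b$ or $|\Gamma|>P/6$. Claim 2 then gives $a_k\le0.1M_k$ or $M_k-a_k\ge5b$.

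If $a_k\le0.1M_k$, then $|G|\le0.3M$ and the contribution is positive. Otherwise $a_k>b$ and $M_k-|G|\ge4b$. The contribution is then at least $4ba_k-b|G|>0$. ∎

## Appendix B: Lemma B.1

Let $\omega_1,\dots,\omega_N$ be independent variables with finite ranges. Let $H$ be a symmetric matrix with zero diagonal and entries $H_{ij}(\omega_i,\omega_j)$. Define the operator $\mathcal H$ on $\bigoplus_iL^2(\omega_i)$ and the number $v$ by
$$(\mathcal Hf)_i(\omega)=\sum_{j\ne i}\mathbb E\big[H_{ij}(\omega,\omega_j)f_j(\omega_j)\big],\qquad v=\mathbb E\max_i\sum_jH_{ij}^2.$$

**Lemma B.1.** *(a) $\mathbb E\|H\|\le C\|\mathcal H\|+C\sqrt{v\log N}$.*

*(b) Suppose $H_{ij}=\langle\phi_i,\phi_j\rangle$ for $i\ne j$, where $\phi_i=\phi_i(\omega_i)$. Let $\Sigma=\sum_j\mathbb E\phi_j\phi_j^\top$, and suppose $\phi_i^\top\Sigma\phi_i\le v'$ always holds. Then $\mathbb E[-\lambda_{\min}(H)]\le C\sqrt{v+v'}\,\log N$.*

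*Proof.* (a) Rudelson's inequality [21] states that, for at most $N$ independent random vectors,
$$\mathbb E\Big\|\sum a_ia_i^\top\Big\|\le2\Big\|\sum\mathbb Ea_ia_i^\top\Big\|+C\log N\;\mathbb E\max\|a_i\|^2. \tag{5}$$
The ambient dimension plays no role, since after symmetrization one works in the span of the vectors.

For a uniformly random $I\subseteq[N]$ we have $H=2\mathbb E_I[H_{I,I^c}+H_{I^c,I}]$. It therefore suffices to bound a fixed block $H_{I,I^c}$. Given $(\omega_j)_{j\notin I}$, its rows are independent, and we apply (5) to them.

The conditional expectation that appears is the Gram matrix of the independent vectors $b_j=(H_{ij}(\cdot,\omega_j))_{i\in I}$, $j\notin I$. Its norm is $\|\sum b_jb_j^\top\|$. We have $\|\sum\mathbb Eb_jb_j^\top\|\le\|\mathcal H\|^2$, and Jensen's inequality gives $\mathbb E\max\|b_j\|^2\le v$. A second use of (5) yields
$$\mathbb E\|H_{I,I^c}\|^2\le4\|\mathcal H\|^2+Cv\log N.$$

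(b) We use the following Chernoff bound. Suppose that each of $N$ sums has conditionally independent terms in $[0,b]$, with conditional total mean at most $m$. Then
$$\mathbb E[\text{largest sum}]\le2m+b\log N. \tag{6}$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\sqrt{v'}$. Then $\|\Pi\phi_i\|^2\le\sqrt{v'}$. Write $H=H'+H''$, where $H'$ and $H''$ are the off-diagonal Gram matrices of the vectors $\Pi\phi_i$ and $(I-\Pi)\phi_i$. A Gram matrix is positive semidefinite, so $H'\succeq-\sqrt{v'}I$.

Given $\omega_i$, the terms $(H'_{ij})^2$ are independent, are at most $v'$, and have total mean at most $v'$. By (6), the parameter $v$ of $H''=H-H'$ is at most $2v+Cv'\log N$. The operator of $H''$ is obtained by deleting the diagonal blocks of an operator of norm $\|(I-\Pi)\Sigma(I-\Pi)\|\le\sqrt{v'}$. Its norm is thus at most $2\sqrt{v'}$. Applying (a) to $H''$ finishes the proof. ∎

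## Appendix C: Proof of Theorem 3.1

We may assume $\nu^R\le N$, since otherwise $\eta_R\ge1$.

**The certificate.** Let $\omega_i$ consist of $R$ independent uniformly random orderings of the features. Take the union of the first $\lfloor d/R\rfloor$ features of each ordering, and pad it at random to size $d$. By symmetry the result is a uniformly random $d$-set, which we use as $S_i$.

For $i,j$ in different clusters, fix a set $\Gamma_{ij}=\Gamma_{ji}$ of exactly $\Delta$ features as in Lemma 2.1. Let $A_{ij}^r$ be the first $n$ elements of $\Gamma_{ij}$ in the $r$th ordering of point $i$. This is a uniformly random $n$-subset of $\Gamma_{ij}$.

The number of elements of $\Gamma_{ij}$ among the first $\lfloor d/R\rfloor$ features is hypergeometric with mean at least $2n$. Hence $A_{ij}^r\subseteq S_i$ except with probability $e^{-n/4}\le N^{-3}$. All these inclusions hold together with probability at least $1-R/N$.

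Set $H_{ij}=0$ within clusters. Across clusters, set
$$H_{ij}=\prod_{r=1}^R\Big(1-\frac{\Delta}{n^2}\,\big|A_{ij}^r\cap A_{ji}^r\big|\Big).$$
When the inclusions hold, a nonempty intersection is a conflict. So $H_{ij}=1$ for every non-conflicting pair from different clusters, whichever extra entries are revealed.

**Norm bounds.** We bound $H$ without conditioning on the inclusions. Put $m=n^2/\Delta$. As a kernel on pairs of uniform $n$-subsets of $\Gamma_{ij}$, one factor of $H_{ij}$ equals
$$-\frac1m\Big\langle\mathbf 1_A-\frac n\Delta\mathbf 1,\ \mathbf 1_{A'}-\frac n\Delta\mathbf 1\Big\rangle.$$
The covariance of $\mathbf 1_A$ has norm at most $n/\Delta$, so this kernel has operator norm at most $1/n$. Norms multiply under tensor products. Each block of $\mathcal H$ therefore has norm at most $n^{-R}$, and $\|\mathcal H\|\le Nn^{-R}$.

Given $A$, the overlap $h=|A\cap A'|$ is hypergeometric with mean $m$ and variance at most $m$. It satisfies $\mathbb Ee^h\le e^{2m}$, so $\|h\|_q\le2m+q$. Consequently, given $\omega_i$, the entries in row $i$ are independent and centred, with
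$$\mathbb EH_{ij}^2\le\nu^R,\qquad\|H_{ij}\|_q\le(3q\nu)^R\quad(q\ge2).$$

Rosenthal's inequalities [22] state that independent variables satisfy
$$\Big\|\sum X_j\Big\|_q\le Cq\Big(\beta_X+\big(\textstyle\sum\mathbb E|X_j|^q\big)^{1/q}\Big).$$
Here $\beta_X=\sum\mathbb EX_j$ for nonnegative variables, and $\beta_X=(\sum\mathbb EX_j^2)^{1/2}$ for centred ones. Take $q=\lceil2\log N\rceil$, so that a maximum over $N^2$ sums costs only a constant factor. With $r_{il}=\sum_{j\in C_l}H_{ij}$, we obtain
$$v\le CN\nu^R\log^{2R+1}N,\qquad\mathbb E\max_{i,l}|r_{il}|\le C\sqrt{N\nu^R}\log^{R+1}N.$$
By Lemma B.1(a) and Markov's inequality, with probability at least $1-\eta_R$ the inclusions hold, $\|H\|\le M/4$, and $\max|r_{il}|\le M/6$.

**Optimality.** Let $\Pi$ project onto the span of the cluster indicators, and put $\Pi^\perp=I-\Pi$. The matrix
$$B=H-\Pi^\perp H\Pi^\perp=H\Pi+\Pi H-\Pi H\Pi$$
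vanishes within clusters. Each of its three terms has entries of magnitude at most $1/6$, so $|B_{ij}|\le1/2$.

Let $W$ be feasible. Let $a$ be the sum of $1-W_{ij}$ within clusters, and let $b$ be the sum of $W_{ij}$ across clusters. All terms of both sums are nonnegative. We have $\langle H,W\rangle=b$ and $\langle B,W\rangle\le b/2$. Therefore
$$\frac b2\le\langle H,\Pi^\perp W\Pi^\perp\rangle\le\|H\|\operatorname{tr}(\Pi^\perp W)=\|H\|\sum_k\frac1{M_k}\sum_{i,j\in C_k}(1-W_{ij})\le\frac a4.$$
The cost of $W$ exceeds that of $W^*$ by $a-b\ge(a+b)/3$. Since $a+b=\sum_{i,j}|W_{ij}-W^*_{ij}|$, the theorem follows. ∎

## Appendix D: Proof of Theorem 3.2

Let $G_{ii}=0$, and for $i\ne j$ put
$$G_{ij}=\prod_{p\in S_i\cap S_j}\big(1+x_i(p)x_j(p)\big).$$
This entry is nonnegative, vanishes on conflicts, and equals $1$ when $S_i$ and $S_j$ are disjoint.

Consider the vector with coordinates $\mathbf 1\{T\subseteq S_i\}\prod_{p\in T}x_i(p)$, indexed by feature sets $T$. Let $\psi_i$ be its part with $|T|<R$ and $\phi_i$ its part with $|T|\ge R$. Expanding the product gives $G_{ij}=\langle\psi_i,\psi_j\rangle+\langle\phi_i,\phi_j\rangle$. The off-diagonal Gram matrix of the $\psi_i$ has least eigenvalue at least $-(d+1)^{R-1}=-o(K)$.

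We apply Lemma B.1(b) to the $\phi_i$. With $h=|S_i\cap S_j|$,
$$|\langle\phi_i,\phi_j\rangle|\le2^h\,\mathbf 1\{h\ge R\},\qquad\mathbb P(h\ge s\mid S_i)\le(d^2/P)^s.$$
The same bounds hold when $S_j$ is an independent copy of $S_i$. So we may take $v'=CN(d^2/P)^R$.

By (2), there is a constant $s_0$ with $N^2(4d^2/P)^{s_0}\le1$. Pairs with $h\ge s_0$ contribute $O(1)$ to $v$. The remaining squared entries are at most $4^{s_0}$, so (6) gives $v\le C(v'+\log N)$. The hypotheses now imply $\sqrt{v+v'}\log N=o(K)$. Hence $\lambda_{\min}(G)\ge-K/4$ with high probability.

On this event, $W=I+(4/K)G$ is feasible for (3). Since $d^2/P\to0$, with high probability a fraction $1-o(1)$ of the pairs have disjoint sampling sets. Then
$$\sum_{i,j}W_{ij}\ge(4-o(1))\frac{N^2}K>\frac{2N^2}K\ge\sum_kM_k^2=\sum_{i,j}W^*_{ij}.$$
So $W$ has smaller cost than $W^*$. ∎

## Appendix E: Proof of Lemma 3.3

(a) The likelihood ratio of samples $z_1,\dots,z_N$ is $\mathbb E_\xi\prod_i\big(1+(L_\xi(z_i)-1)\big)$. On expanding the product, terms that use different sets of samples are orthogonal. The terms that use between $1$ and $q$ samples have total squared norm
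$$\sum_{1\le s\le q}\binom Ns\mathbb E\chi^s\le e^{N/N_0}-1.$$
The other terms are orthogonal to $f-\mathbb E_{Q_0}f$. The claim follows from the Cauchy–Schwarz inequality.

(b) Let a query have mean $m$ under $Q_0$ and mean $m_\xi$ under $Q_\xi$. Let $\mathcal B$ be the set of secrets with $m_\xi-m>2\sqrt{m(1-m)/N_0}$. If $\mathbb P(\mathcal B)>0$, the Cauchy–Schwarz and Hölder inequalities give
$$\frac{4m(1-m)}{N_0}<m(1-m)\,\mathbb E[\chi\mid\xi,\xi'\in\mathcal B]\le\frac{m(1-m)}{N_0}\,\mathbb P(\mathcal B)^{-2/q}.$$
So $\mathbb P(\mathcal B)\le2^{-q}$, and the same holds for downward deviations.

For every other secret, $e=|m_\xi-m|$ satisfies $e^2\le4\big(m_\xi(1-m_\xi)+e\big)/N_0$. Thus $m$ is a valid answer at sample size $N_0/8$. Finally, fix the algorithm's random choices and answer according to $Q_0$. The queries are then fixed, and a union bound applies. ∎

## Appendix F: Lemma F.1

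A function $F$ of $D$ independent variables has the Hoeffding decomposition $F=\sum_{T\subseteq[D]}F_T$, where
$$F_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[F\mid\text{variables in }T'].$$
Each $F_T$ is *degenerate*: integrating out any one variable in $T$ gives zero.

Under $Q_0$, let a sample consist of a variable $\omega$ and an independent uniform tuple $(p_1,\dots,p_D)$ of distinct features, where $D\le2d$. For each value of $\omega$, suppose the secret $\xi$ determines i.i.d. variables $V^\omega_1,\dots,V^\omega_P$. Let $F^\omega\ge0$ be a function of $D$ such variables with mean $1$. Let $Z_\xi$ be the $Q_0$-mean of $F^\omega(V^\omega_{p_1},\dots,V^\omega_{p_D})$.

**Lemma F.1.** *Let $m\ge1$ be fixed and $P^{-O(1)}\le b\le1$. Suppose, uniformly in $\omega$ and $T$, that $|F_T^\omega|\le b\,4^{|T|}$ for $T\neq\emptyset$ and that $\mathbb E|F_T^\omega|$ is negligible for $1\le|T|<2m$.*

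*Then there is a set of secrets of probability $1-o(1)$ such that the following holds for each of its subsets $\mathcal G$. Put $L_\xi=F^\omega(V^\omega_{p_1},\dots,V^\omega_{p_D})/Z_\xi$ for $\xi\in\mathcal G$, and $L_\xi=1$ otherwise. For $2\le q\le cP/D^2$, this family is $(N_0,q)$-hidden with $N_0=c\,b^{-2}\big(P/(qD^2)\big)^m$.*

*Proof.* Let $g$ be a degenerate function of $\ell$ variables, and average it over all tuples of distinct features. This average is a convex combination of averages over products of $\ell$ disjoint blocks of $\lfloor P/\ell\rfloor$ features.

Martingale differences satisfy $\|\sum X_j\|_q^2\le(q-1)\sum\|X_j\|_q^2$ [23]. Applying this to one block at a time bounds the $L^q$ norm of the average by $\|g\|_\infty(2q\ell/P)^{\ell/2}$. With $\rho=D\sqrt{q/P}$, we also have $\binom D\ell(2q\ell/P)^{\ell/2}\le(4\rho)^\ell$. Hence, for each $\omega$,
$$\Big\|\operatorname{avg}\sum_{|T|\ge2m}F_T^\omega\Big\|_q\le b\sum_{\ell\ge2m}(16\rho)^\ell\le Cb\rho^{2m}. \tag{7}$$

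By Markov's inequality, with high probability the $Q_0$-mean of $|F_T^\omega|$ is negligible for every $1\le|T|<2m$. By (7) with $q=2$, we also have $Z_\xi\ge1/2$ with high probability. These two conditions define the set of secrets.

Let $f$ and $f'$ denote $F^\omega-1$ evaluated for two independent secrets. If both lie in $\mathcal G$, then
$$\chi=\frac{\mathbb E_{Q_0}ff'-\mathbb E_{Q_0}f\;\mathbb E_{Q_0}f'}{Z_\xi Z_{\xi'}}.$$
Otherwise $\chi=0$.

Expand $ff'=\sum_{T,T'\ne\emptyset}F_T(V)F_{T'}(V')$. Each term is degenerate in the pairs $(V_s,V_s')$ with $s\in U=T\cup T'$. The terms with a given $U$ have total magnitude at most $b^224^{|U|}$. As in (7), those with $|U|\ge2m$ contribute at most
$$b^2\sum_{\ell\ge2m}(96\rho)^\ell\le Cb^2\rho^{2m}$$
to the $L^q$ norm. Those with $|U|<2m$ are negligible on $\mathcal G\times\mathcal G$. By (7) and independence, the product of the two means contributes at most $Cb^2\rho^{4m}$. Thus $\|\chi\|_q\le Cb^2\rho^{2m}$. ∎

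## Appendix G: Proof of Theorem 3.4

For $y\in\{\pm1\}^d$, write $y^T=\prod_{s\in T}y_s$ and $z=d^{-1/2}\sum_sy_s$. Let $\vartheta(y)=2^{d-1}\mathbf 1\{y=\pm\mathbf 1\}$. Its Fourier coefficients are $1$ on sets of even size and $0$ on sets of odd size.

We choose $g(y)=\pi(z)\mathbf 1\{|z|\le1\}$, where $\pi$ is an even polynomial of degree at most $2R-2$ such that
$$\mathbb E[g\,z^{2i}]=d^{\,i}=\mathbb E[\vartheta\,z^{2i}],\qquad0\le i<R.$$
The matrix of this linear system has entries $\mathbb E[z^{2i+2j}\mathbf 1\{|z|\le1\}]$. By the central limit theorem it converges to a positive definite matrix. So $\pi$ exists for large $P$, and $\|g\|_\infty\le Cd^{R-1}$.

Both $g$ and $\vartheta$ are even and symmetric, and $\sum_{|T|=\ell}y^T$ is a polynomial of degree $\ell$ in $z$. Their Fourier coefficients therefore agree for $|T|<2R$. Parseval's identity gives $\binom d{|T|}\hat g(T)^2\le Cd^{2R-2}$. Hence $|\hat g(T)|\le C$ for $2R\le|T|\le d/2$, and $|\hat g(T)|\le C2^{|T|}$ for larger $T$.

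Put
$$F=1+\frac{16}K(\vartheta-g).$$
Since $d^{R-1}=o(K)$, we have $F\ge16\vartheta/K\ge0$. Let $\xi$ be a uniform sign vector, let $\omega=k$ be the label, and let $V_p^k=c_k(p)\xi(p)$. Lemma F.1 applies with $b=C/K$ and $m=R$, which proves (a). We restrict $\mathcal G$ further to the high-probability events used below.

Let $Z_k$ be the mean of $F$ over feature sets for label $k$. By (7), $\|Z_k-1\|_2\le C/K$. Chebyshev's inequality and a union bound show that all $Z_k$ lie in $[0.9,1.1]$ with high probability. Each label then has probability at most $1.3/K$ under $Q_\xi$.

With high probability, $\xi$ agrees with each $c_k$ on at least $P/2-\sqrt P\log P$ features. By (2), a uniform $d$-set consists of such features with probability at least $(1-o(1))2^{-d}$. So a point drawn from $Q_\xi$ agrees with $\xi$ on all its observed entries with probability at least $(8-o(1))/(1.1K)\ge7/K$.

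The set $G$ of such points is conflict-free. By the Chernoff bound, with high probability $|G|\ge5N/K$ and $\max_kM_k\le2N/K$. Remove $G$ from the clusters and make it a group of its own. This increases the sum of squared group sizes by at least $|G|^2-2|G|\max_kM_k>0$, which proves (b). ∎

## Appendix H: Lemma H.1

**Lemma H.1.** *Let $r\ge1$, and let $\mu$ be a law on the $(r+1)$-subsets of a finite set. Suppose its density relative to the uniform law lies within $1\pm1/(3r)$. Then a set drawn from $\mu$ can be coupled with a uniformly random $r$-set that it contains.*

*Proof.* Let $\mathcal A$ be a family of $r$-sets with uniform measure $a$. Let $\mathcal A^+$ be the family of $(r+1)$-sets that contain a member of $\mathcal A$, and let $a^+$ be its uniform measure. By the weighted form of Hall's theorem, it suffices to show that $\mu(\mathcal A^+)\ge a$.

The Bollobás–Thomason form of the Kruskal–Katona theorem [24] states that $(1-a^+)^r\le(1-a)^{r+1}$. Hence $1-a^+\le(1-a)(1-a/r)$.

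If $a\le1/2$, this gives $a^+\ge a(1+\frac1{2r})$. So $\mu(\mathcal A^+)\ge(1-\frac1{3r})a^+\ge a$.

If $a>1/2$, it gives $1-\mu(\mathcal A^+)\le(1+\frac1{3r})(1-\frac1{2r})(1-a)\le1-a$. ∎

## Appendix I: Proof of Theorem 3.5

Suppose a point shows values $x_1,\dots,x_D$ on features $p_1,\dots,p_D$. We associate with it the $J\times D$ sign matrix $Y_{ls}=x_sc_l(p_s)$. The observations fit one of the centres exactly when some row of $Y$ is constant.

We construct a law for $Y$ with three properties. Some row is always constant. Any $2R+1$ columns are almost exactly uniform. Outside the constant row, each column is roughly uniform given the earlier ones. The second property will give (a), and the third will give (b).

Let $\theta=1/30$ in case (i) and $\theta=1/(20d^2)$ in case (ii). Put $t=\lceil\log^2P\rceil$, $\Lambda=t/J$ and $\tau=e^2t(D+1)$. In both cases, the hypothesis on $K$ gives
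$$\Lambda\tau^R\to0,\qquad t^3\tau^{2R-1}/(J\theta^2)\to0. \tag{8}$$

**Step 1: one row.** For uniform $y\in\{\pm1\}^D$, define
$$g_s=\sum_{\substack{T\subseteq[s]\\|T|\le2R,\ |T|\text{ even}}}y^T,\qquad h_s=\sum_{\substack{T\subseteq[s]\\|T|\le2R-1,\ |T|\text{ odd}}}y^T.$$
Then $g_0=1$ and $g_{s+1}=g_s+y_{s+1}h_s$. We truncate this martingale by setting $\tilde g_0=1$ and
$$\tilde g_{s+1}=\tilde g_s+y_{s+1}h_s\,\mathbf 1\{|h_s|\le\tau^{R-1/2},\ |\tilde g_s|\le\tau^R\}.$$
Thus $|\tilde g_s|\le2\tau^R$ always.

Hypercontractivity [25] states that $\|f\|_t\le t^{\ell/2}\|f\|_2$ for $f$ of degree at most $\ell$. So each of the events $|g_s|>\tau^R$ and $|h_s|>\tau^{R-1/2}$ has probability at most $e^{-t}$. If none of them occurs, then $\tilde g_D=g_D$. Both functions are bounded by $P^{O(1)}$, so $\mathbb E|\tilde g_D-g_D|$ is negligible.

For $0\le\lambda\le\Lambda$, let $\rho_\lambda$ be the law with density $(1-\lambda\tilde g_D)/(1-\lambda)$. By (8) this density is positive. Under $\rho_\lambda$, the conditional density of $y_{s+1}$ given the earlier signs is $1+by_{s+1}$, where $b$ depends on those signs and
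$$|b|\le2\Lambda\tau^{R-1/2}. \tag{9}$$

Fix a set $U$ of $2R+1$ positions. Let $\mathsf u$ be the uniform law on $\{\pm1\}^U$, and let $\vartheta$ be the uniform law on its two constant vectors. We have
$$\mathbb E[g_D\mid y_U]=\sum_{T\subseteq U,\ |T|\text{ even}}y^T,$$
which is the density of $\vartheta$. So the marginal of $\rho_\lambda$ on $U$ is within negligible total variation of the probability law $(\mathsf u-\lambda\vartheta)/(1-\lambda)$.

**Step 2: hiding a constant row.** Choose $k\in[J]$ and $\sigma\in\{\pm1\}$ uniformly, and set row $k$ of $Y$ to $\sigma\mathbf 1$. Independently, draw $\lambda$ with density $J(1-\lambda)^{J-1}$ on $[0,\Lambda]$, placing the remaining mass $(1-\Lambda)^J\le e^{-t}$ at zero. Draw the other rows independently from $\rho_\lambda$.

Up to negligible error, the law of the columns in $U$ is
$$\int_0^\Lambda\sum_{k=1}^J(\mathsf u-\lambda\vartheta)^{\otimes(k-1)}\otimes\vartheta\otimes(\mathsf u-\lambda\vartheta)^{\otimes(J-k)}\,d\lambda=\mathsf u^{\otimes J}-(\mathsf u-\Lambda\vartheta)^{\otimes J}.$$
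The equality holds because the integrand is $-\frac{d}{d\lambda}(\mathsf u-\lambda\vartheta)^{\otimes J}$. The last term is a nonnegative measure of mass at most $e^{-t}$. Hence any $2R+1$ columns of $Y$ are uniform up to negligible total variation.

**Step 3: bounding each conditional density.** Condition on $k$, $\lambda$ and the earlier columns. Outside row $k$, the next column $v$ has density $\varphi(v)=\prod_{l\ne k}(1+b_lv_l)$. By (8) and (9), $\sum_lb_l^2=o(\theta^2/t)$.

Under either the uniform law or $\varphi$, the variable $\log\varphi$ is a sum of independent terms bounded by $2|b_l|$. Its mean has magnitude at most $\sum_lb_l^2$. By Hoeffding's inequality, $|\varphi-1|>\theta/2$ has probability at most $e^{-t}$ under both laws.

We clip $\varphi$ to $[1-\theta/2,1+\theta/2]$ and renormalize. The result lies within $1\pm\theta$ and differs negligibly from $\varphi$ in total variation. We do this at every column, which preserves the conclusion of Step 2.

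Now average over $\lambda$. Each conditional density becomes a posterior average of densities within $1\pm\theta$. So the rows $Y_{-k}$ other than row $k$ have a joint density $w=\prod_{s=1}^Dw_s$, where each conditional density $w_s$ lies within $1\pm\theta$. The density of $Y$ is
$$F(Y)=\frac1K\sum_{k,\sigma}2^D\,\mathbf 1\{Y_k=\sigma\mathbf 1\}\,w(Y_{-k}).$$

**Step 4: proof of (a).** The marginal density of any $\ell$ columns is at most $(2(1+\theta))^\ell\le3^\ell$. To see this, bound $w_s$ by $1+\theta$ on those columns, and integrate out the others from last to first. With the columns as variables, it follows that $|F_T|\le4^{|T|}$. By Steps 2 and 3, $\mathbb E|F_T|$ is negligible for $1\le|T|\le2R+1$.

Listing the observations in random order replaces $F$ by its average over column permutations, which preserves both bounds. We apply Lemma F.1 with
$$\omega=(x_1,\dots,x_D),\qquad V_p=(c_l(p))_{l\le J},\qquad F^\omega(V_1,\dots,V_D)=F(x_1V_1,\dots,x_DV_D),$$
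and with $b=1$ and $m=R+1$. This proves (a). We restrict $\mathcal G$ further to the event described next.

**Step 5: the cluster weights.** For the centre $\sigma c_k$ and a tuple of distinct features, set $x_s=\sigma c_k(p_s)$ and form $Y$. Let $Z_{k\sigma}$ be the average of $w(Y_{-k})$ over all such tuples. By the formula for $F$, the law $Q_\xi$ first picks $(k,\sigma)$ with probability proportional to $Z_{k\sigma}$. It then picks a tuple with density $w/Z_{k\sigma}$, and shows the entries of $\sigma c_k$ on it.

Fix $(k,\sigma)$ and a prefix $p_1,\dots,p_s$, and condition on $V_{p_1},\dots,V_{p_s}$. As the next feature ranges over the unused ones, the values of $w_{s+1}$ are i.i.d. in $[0,2]$ with mean $1$. Put $\zeta=1/(D\log P)$. Their average lies within $1\pm\zeta$ except with probability $2e^{-\zeta^2P/4}$.

Since $D\le2P^{0.3}$, we may take a union bound over the at most $KDP^D$ choices of centre and prefix. By backward induction, the average of $w_{s+1}\cdots w_D$ over the completions of any prefix then lies within $(1\pm\zeta)^D=1+o(1)$. In particular $Z_{k\sigma}=1+o(1)$, so every centre has probability $(1+o(1))/K$.

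**Step 6: the adversary.** Fix the centre. It remains to couple its $D$ observed features with a uniformly random $d$-set contained in them. The adversary then draws $\Omega_i$ from the conditional law of this coupling given $S_i$.

In case (ii), the density $w/Z_{k\sigma}$ lies between $\big(\frac{1-\theta}{1+\theta}\big)^D$ and the reciprocal of this number. It therefore lies within $1\pm1/(3d)$, and Lemma H.1 applies with $r=d$.

In case (i), we reveal the tuple two features at a time. Suppose that $2s$ features have been revealed and $s$ of them selected. By Step 5, the next pair has conditional density $w_{2s+1}w_{2s+2}(1+o(1))\in[2/3,4/3]$ relative to a uniform pair of unrevealed features. By Lemma H.1 with $r=1$, we can mark one feature of this pair so that it is uniform on the $P-2s$ previously unrevealed features.

With probability $(P-2s)/(P-s)$, we select the marked feature. Otherwise we select uniformly among the $s$ earlier features that were not selected. Given the past, the new selection is uniform on all $P-s$ unselected features. After $d$ rounds, the selected features form a uniformly random $d$-set inside the tuple. This proves (b). ∎
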